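# A Randomized Block Coordinate Regularized Centroid Method with Near-Optimal Rates for High-dimensional Ill-posed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a strongly convex function over the minimizers of a nondifferentiable convex function on a product of compact convex sets. One oracle call reveals one block of a subgradient. Kaushik and Yousefian proved almost sure convergence for this problem, with an inner-level rate $O(N^{-(1/2-\delta)})$ after $N$ calls. We show that the attainable rate is governed by the products $a_i$ of the block Lipschitz constants and the block diameters, and that it can be much faster than $N^{-1/2}$. Our scheme converges almost surely to the bilevel solution and has explicit rates at both levels. For blocks of bounded dimension and every sequence $(a_i)$, its inner-level oracle complexity is optimal among randomized methods, up to logarithmic factors and a constant change in accuracy. For example, if $a_i\le i^{-s}$ with $s>3/2$, the rate is $O(N^{-(2s-1)/4})$ for any number of blocks, and this exponent cannot be improved.

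## I. Introduction

This paper concerns the problem

$$\text{minimize } g(x)\quad\text{s.t. } x\in\arg\min\{f(y):y\in X\},\qquad X=\prod_{i=1}^dX_i, \tag{P}$$

where $X_i\subseteq\mathbb R^{n_i}$ and $n=\sum_i n_i$. We work in the setting of the rate analysis of Kaushik and Yousefian [1].

**Assumption 1.**

(a) Each $X_i$ is nonempty, compact and convex, with diameter at most $D_i$.

(b) The function $f$ is convex, $g$ is strongly convex, and $X\subseteq\operatorname{int}(\operatorname{dom}f\cap\operatorname{dom}g)$.

(c) The blocks of fixed Borel subgradient selections satisfy $\|\tilde\nabla_if(x)\|\le C_{f,i}$ and $\|\tilde\nabla_ig(x)\|\le C_{g,i}$ on $X$.

The constants $D_i,C_{f,i},C_{g,i}$ are positive and known. A *call* at $(x,i)$, with $x\in X$, returns $\tilde\nabla_if(x)$ and $\tilde\nabla_ig(x)$. Function values are not available. Set

$$a_i=C_{f,i}D_i,\qquad c_i=C_{g,i}D_i,\qquad b=\max_i n_i.$$

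We label the blocks so that $a_1\ge a_2\ge\cdots$, and put $a_i=0$ for $i>d$.

### A. Motivating examples

(i) **Ill-posed inverse problems.** In a singular basis of a blurring operator, the sensitivity of the data fit to coordinate $i$ decays with the $i$-th singular value. The $a_i$ are then far from equal; see Section V.

(ii) **Nonlinear constraints.** If $f$ is the total violation of a feasible system of convex constraints, then (P) minimizes $g$ subject to that system. Here $a_i$ measures how much block $i$ can affect the violation.

### B. Existing methods

Theorem 2 of [1] gives almost sure convergence and the inner-level rate $O(N^{-(1/2-\delta)})$ for a randomized block iteratively regularized scheme. The follow-up [2] adds an outer-level rate, but the two exponents sum to $1/2$. Using full subgradients and function values, Zhang et al. [3] reach the exponent $1/2$ at both levels up to logarithms, which is optimal for their class of globally Lipschitz problems. Faster bilevel rates use smoothness, proximal maps or error bounds [4], [5].

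For a single level, block mirror descent [6] has rate $N^{-1/2}$. The center of gravity method [7] converges linearly, at a speed that deteriorates with $n$. With full subgradients, rates for mismatched $\ell_p$ geometries are studied in [8]. Cutting planes on one block are coupled with gradient steps on another in [9].

A quadratic lower bound for deterministic feasibility methods with coordinate queries is proved in [10]. Lower bounds for exact function values on a Euclidean ball appear in [11]–[13]. We know of no earlier result that gives the block-call complexity in terms of $(a_i)$.

**Table I.** Rates after $N$ calls when $b$ is bounded and $a_i,c_i\le i^{-s}$ with $s>3/2$. A full subgradient counts as $d$ calls.

| Ref. | Information | Inner level | Outer level |
|---|---|---|---|
| [1] | blocks | $N^{-(1/2-\delta)}$ | none |
| [2] | blocks | $N^{-(1/2-\delta)}$ | $N^{-\delta}$ |
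| [6] | blocks | $N^{-1/2}$ | single level |
| [3] | subgradients, values | $\tilde O(\sqrt{d/N})$ | $\tilde O(\sqrt{d/N})$ |
| This work | blocks | $N^{-(2s-1)/4}$ | $\tilde O(N^{-(2s-1)/4})$ |

### C. Main contributions

For integers $h\ge1$, define

$$R_h(a)=\frac1h\Big(\sum_{h<i\le h^2}a_i^{2/3}\Big)^{3/2}+\sum_{i>h^2}a_i. \tag{1}$$

(I) We give a scheme, RB-RC, that converges almost surely to the solution of (P) and has explicit rates at both levels (Theorem 2).

(II) For arbitrary block dimensions, it attains the inner-level rate $O(\|a\|_1\sqrt{d/N})$, which removes the $\delta$ from [1]. For bounded $b$ and $a_i\le i^{-s}$ with $s>3/2$, it attains $O(N^{-(2s-1)/4})$ uniformly in $d$ (Corollary 1).

(III) For bounded $b$ and every $(a_i)$, accuracy of order $R_h(a)$ requires about $h^2$ calls, and RB-RC attains it with that many, up to logarithms (Theorem 3 and Corollary 2).

These are statements about oracle calls. An iteration of RB-RC needs much more arithmetic than an iteration of [1].

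Section II describes the scheme and Section III proves convergence. Section IV gives the rates and the lower bound, and Section V treats deblurring.

**Notation.** The $i$-th block of $x$ is $x^{(i)}$, $\mathcal P_X$ is the Euclidean projection onto $X$, and $t_+=\max\{t,0\}$. We write $x_g^*$ for the unique solution of (P), $f^*=\min_Xf$, and $g^*=g(x_g^*)$. Ties are resolved by fixed measurable rules.

## II. Algorithm outline

### A. Proposed scheme RB-RC

The scheme queries influential blocks at every iteration, samples less influential blocks, and freezes the rest. The following quantity balances these choices.

**Definition 1.** For $m>0$, let

$$\psi_i(r)=\min\{n_i\ln(1+r),\ r+r^{3/2}\},\qquad \varphi_{m,i}(u)=\min\Big\{u,\ \frac1m\psi_i\big((mu^2)^{1/3}\big)\Big\}.$$

Let $\rho_m(a)$ be the unique $\epsilon>0$ with $\sum_{i=1}^d\varphi_{m,i}(a_i/\epsilon)=1$. Define $\rho_m(c)$ in the same way.

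The function $\varphi_{m,i}(u)$ is continuous, strictly increasing and unbounded in $u$. It is nonincreasing in $m$ and tends to zero as $m\to\infty$. Hence $\rho_m$ is well defined, is nonincreasing in $m$, and tends to zero.

Fix $x_0\in X$. A *stage* with integer parameters $1\le J\le m$ uses

$$\begin{aligned}
&\epsilon_f=\rho_m(a),\qquad \epsilon_g=\max\{\rho_m(c),\,2^{-2^J}\|c\|_1\},\qquad T=40m,\\
&u_i=\max\{a_i/\epsilon_f,\,c_i/\epsilon_g\},\qquad r_i=(mu_i^2)^{1/3},\qquad \psi_i=\psi_i(r_i),\\
&p_i=\min\{1,r_i\},\qquad I=\{i:\psi_i<mu_i\}.
\end{aligned}\tag{2}$$

Let $Y=\{x\in\mathbb R^n:x^{(i)}=x_0^{(i)}\text{ for }i\notin I\}$. For $\eta\ge0$, the normalized regularized objective is

$$F_\eta=\frac{f+\eta g}{\epsilon_f+\eta\epsilon_g}.$$

It satisfies $D_i\|\tilde\nabla_iF_\eta\|\le u_i$ on $X$.

A *sample* $\xi=(\xi_i)_{i\in I}$ consists of independent Bernoulli$(p_i)$ variables. The vector $v_\eta(x,\xi)$ has blocks $\xi_ip_i^{-1}\tilde\nabla_iF_\eta(x)$ for $i\in I$, and zero blocks elsewhere. It costs $|\xi|=\sum_i\xi_i$ calls. All samples are drawn independently.

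**Procedure Solve$(\eta)$.** Let $\pi_1$ be the Gaussian law on $Y$ with mean $x_0$ and independent coordinates, of variance $\sigma_i^2=D_i^2/\psi_i$ in block $i\in I$. For $t=1,\dots,T$:

1. Let $y_t$ be the mean of $\pi_t$. Set $x_t=\mathcal P_X(y_t)$ and $v_t=v_\eta(x_t,\xi_t)$.
2. For each $i$, let $\nu_i$ be the unit vector along $y_t^{(i)}-x_t^{(i)}$, or zero if this difference is zero. Set $w_t^{(i)}=v_t^{(i)}+(-\nu_i^\top v_t^{(i)})_+\,\nu_i$.
3. Set $\ell_t(x)=\big(1+w_t^\top(x-y_t)/90\big)_+$ and $d\pi_{t+1}\propto e^{-\ell_t}d\pi_t$.

Finally, choose $\lambda\in[0,1]^T$ maximizing

$$\min_{z\in X\cap Y}\ \sum_t\lambda_t\big(90-v_t^\top(x_t-z)\big). \tag{3}$$

Return $\sum_t\lambda_tx_t/\sum_t\lambda_t$, or $x_0$ if $\lambda=0$.

**Procedure Test$(x,\tilde x)$.** Put $q_k=x+2^{-k}(\tilde x-x)$ and $L_k=\lceil2^{-k}T\rceil$. Return $2+\hat U/100$, where

$$\hat U=\sum_{k=1}^T\frac{2^{-k}}{L_k}\sum_{j=1}^{L_k}v_0(q_k,\xi_{k,j})^\top(x-\tilde x).$$

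**Algorithm 1 (RB-RC).** Choose nondecreasing integers $1\le J_k\le k$ with $J_k\to\infty$. For $m=1,2,4,\dots$, run the following stage with $J=J_m$.

1. Set $\tilde x=\text{Solve}(0)$, $j_-=0$, $j_+=2^J$ and $z_+=\tilde x$.
2. Repeat $J$ times:
   - Set $j=(j_-+j_+)/2$, $z=\text{Solve}(2^{-j}\epsilon_f/\epsilon_g)$ and $G=\text{Test}(z,\tilde x)$.
   - If $G\le8$, set $(j_+,z_+)=(j,z)$. Otherwise set $(j_-,z_-,G_-)=(j,z,G)$.
3. Output $z_+$ if $j_-=0$, and $z_++(8/G_-)(z_--z_+)$ otherwise.

Stage $m$ has a budget of $B_m=1120J_m\,m\min\{m,d\}$ calls. If it would exceed this budget, it stops and outputs $x_0$. Let $\bar x_N$ be the output of the last stage whose cumulative budget is at most $N$, or $x_0$ if there is none.

**Remark 1.** Several ingredients are borrowed: soft cuts of log-concave densities [14], unbiased gradient sparsification [15], the projection correction in step 2 of Solve [16], accuracy certificates such as (3) [17], and bisection on a logarithmic scale [18]. Bisection for bilevel problems is used in [3].

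### B. Preliminaries

**Lemma 1** (Grünbaum's inequality [19, Lemma 5.12]). Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.

We use only the weaker constant $1/3$, so approximate centroids with that property suffice. After rescaling, $\pi_t$ is Gaussian outside the span of $t-1$ vectors. Each centroid is therefore an integral in dimension less than $40m$, whatever the value of $n$.

**Lemma 2.** The parameters (2) satisfy

$$\sum_{i\notin I}u_i\le2,\qquad\sum_{i\in I}\psi_i\le2m,\qquad\sum_{i\in I}p_i\le3m,\qquad\sum_iu_i\le e^{4m}.$$

*Proof.* We have $\sum_i\varphi_{m,i}(u_i)\le\sum_i\varphi_{m,i}(a_i/\epsilon_f)+\sum_i\varphi_{m,i}(c_i/\epsilon_g)\le2$. This gives the first two bounds. The third follows from $\psi_i\ge\ln(1+r_i)\ge p_i\ln2$. Finally, $\sum_Ir_i\le\prod_I(1+r_i)\le e^{2m}$ and $u_i\le r_i^{3/2}$. Thus $\sum_iu_i\le e^{3m}+2\le e^{4m}$. ∎

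**Lemma 3 (Sampling errors).** Let $\xi_1,\dots,\xi_L$ be samples, and let $x_t\in X$ and $\Delta_t\in X-X$ be determined by $\xi_1,\dots,\xi_{t-1}$. Put

$$\zeta_t=\sum_{i\in I}(\xi_{t,i}/p_i-1)\,\tilde\nabla_iF_\eta(x_t)^\top\Delta_t^{(i)}.$$

With probability at least $1-2e^{-L}$, both $\sum_t|\xi_t|\le7mL$ and $\sum_t|\zeta_t|\le5L$.

*Proof.* By Lemma 2, $\mathsf E\,e^{|\xi_t|}\le e^{3(e-1)m}\le e^{6m}$. Markov's inequality shows that the first bound fails with probability at most $e^{-L}$.

Terms of $\zeta_t$ with $p_i=1$ vanish. For the other terms, $p_i=r_i<1$. Given the past, these terms are independent and centered. Each has magnitude at most $u_i/p_i=\sqrt{r_i/m}\le1$ and variance at most $u_i^2/p_i\le p_i/m$. The variances sum to at most $3$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, the conditional mean of $e^{|\zeta_t|}$ is at most $2e^3\le e^4$. Iterating and applying Markov's inequality proves the second bound, again with failure probability at most $e^{-L}$. ∎

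## III. Convergence analysis of the RB-RC scheme

We first analyze the two procedures without the budget cap.

**Lemma 4 (Regularized problem).** With probability at least $1-2e^{-T}$, Solve$(\eta)$ uses at most $T\min\{7m,d\}$ calls and returns $x\in X$ with $F_\eta(x)\le\min_XF_\eta+92$.

*Proof.* Write $F=F_\eta$ and fix a minimizer $z^*$ of $F$ on $X\cap Y$. Resetting the blocks outside $I$ to those of $x_0$ changes $F$ by at most $\sum_{i\notin I}u_i$. Hence $F(z^*)\le\min_XF+2$.

We work on the event of Lemma 3 with $L=T$ and $\Delta_t=x_t-z^*$. The bound on calls holds there, since also $|\xi_t|\le d$.

*Step 1: the projection correction.* In each block, $w_t$ is obtained from $v_t$ by removing a negative component along $\nu_i$. Thus $\|w_t^{(i)}\|\le\|v_t^{(i)}\|$ and $\nu_i^\top w_t^{(i)}\ge0$. For $z\in X$, the projection property gives $\nu_i^\top(x_t^{(i)}-z^{(i)})\ge0$. Therefore

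$$w_t^\top(y_t-z)\ge w_t^\top(x_t-z)\ge v_t^\top(x_t-z). \tag{4}$$

*Step 2: decrease of mass.* Each $\pi_t$ is log-concave. We have $\ell_t\ge0$ everywhere, and $\ell_t\ge1$ on $\{x:w_t^\top(x-y_t)\ge0\}$. By Lemma 1,

$$Z:=\int e^{-\sum_t\ell_t}d\pi_1=\prod_t\int e^{-\ell_t}d\pi_t\le\Big(1-\frac{1-e^{-1}}3\Big)^T\le e^{-T/5}. \tag{5}$$

*Step 3: mass near a feasible point.* Fix $z\in X\cap Y$, and put $\kappa_i=\max\{1,\ r_i^3/(p_i\psi_i^2)\}$. Let $Q$ be the Gaussian law on $Y$ with mean $z$ and independent coordinates, of variance $\sigma_i^2/\kappa_i$ in block $i\in I$.

If $\psi_i=r_i+r_i^{3/2}$, then $\kappa_i=1$. Otherwise $\psi_i=n_i\ln(1+r_i)$. Since both $\psi_i$ and $p_i$ are at least $r_i/(1+r_i)$, we then have $\kappa_i\le(1+r_i)^3$. In either case $n_i\ln\kappa_i\le3\psi_i$. The formula for Gaussian relative entropy gives

$$\mathrm{KL}(Q\|\pi_1)\le\sum_{i\in I}\Big(\frac{D_i^2}{2\sigma_i^2}+\frac{n_i}2\ln\kappa_i\Big)\le2\sum_{i\in I}\psi_i\le\frac T{10}.$$

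The variance $W_t$ of $w_t^\top x$ under $Q$ satisfies

$$W_t\le\sum_{i\in I}\frac{D_i^2p_i\psi_i}{r_i^3}\cdot\frac{\xi_{t,i}u_i^2}{D_i^2p_i^2}=\sum_{i\in I}\frac{\xi_{t,i}\psi_i}{mp_i}\le2+\frac{2|\xi_t|}m.$$

The last step uses $\sum_I\psi_i\le2m$ for blocks with $p_i=1$, and $\psi_i\le2p_i$ for the others. Consequently $\sum_tW_t\le16T$, and so $\sum_t\sqrt{W_t}\le4T$. By Jensen's inequality,

$$-\ln Z\le\mathrm{KL}(Q\|\pi_1)+\sum_t\int\ell_t\,dQ\le\frac T{10}+\sum_t\ell_t(z)+\frac{4T}{90}.$$

Combining this with (4) and (5) gives

$$\sum_t\big(90-v_t^\top(x_t-z)\big)_+\ge5T\qquad\text{for all }z\in X\cap Y. \tag{6}$$

*Step 4: the output.* By (6) and the minimax theorem, the maximum of (3) is at least $5T$. In particular, $\lambda\ne0$. Since $x_t,z^*\in Y$,

$$v_t^\top(x_t-z^*)=\tilde\nabla F(x_t)^\top(x_t-z^*)+\zeta_t\ge F(x_t)-F(z^*)-|\zeta_t|.$$

Taking $z=z^*$ in (3) yields

$$\sum_t\lambda_t\big(F(x_t)-F(z^*)\big)\le90\sum_t\lambda_t-5T+\sum_t|\zeta_t|\le90\sum_t\lambda_t.$$

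Convexity of $F$ completes the proof. ∎

For the rest of this section, put $\hat f=(f-f^*)/(100\epsilon_f)$ and $\hat g=(g-g^*)/(100\epsilon_g)$.

**Lemma 5 (Estimating the inner gap).** Let $x,\tilde x\in X$ with $\hat f(\tilde x)\le1$. With probability at least $1-2e^{-T}$, Test$(x,\tilde x)$ uses at most $2T\min\{7m,d\}$ calls and returns $G$ with

$$\hat f(x)\le G\le2\hat f(x)+3.$$

*Proof.* Write $F=F_0$, and define $q_k$ for all $k\ge0$ by the same formula. Convexity gives, for $k\ge1$,

$$F(q_k)-F(q_{k-1})\le2^{-k}\tilde\nabla F(q_k)^\top(x-\tilde x)\le2\big(F(q_{k+1})-F(q_k)\big).$$

Let $U$ be the sum of the middle terms over $k\ge1$. Since $q_0=\tilde x$ and $q_k\to x$,

$$F(x)-F(\tilde x)\le U\le2\big(F(x)-F(q_1)\big).$$

Thus $\hat f(x)-1\le U/100\le2\hat f(x)$.

The procedure uses between $T$ and $2T$ samples, each with weight at most $1/T$. On the event of Lemma 3, the bound on calls holds and the sampling error in $\hat U$ is at most $10$. By Lemma 2, omitting the blocks outside $I$ contributes at most $2$, and truncating the series contributes at most $2^{-T}e^{4m}\le1$. Hence $|\hat U-U|\le13$, which proves the claim. ∎

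### A. Convergence analysis

**Proposition 1.** With probability at least $1-e^{-38m}$, the output $x$ of stage $m$ satisfies

$$f(x)-f^*\le1600\epsilon_f,\qquad g(x)-g^*\le400\epsilon_g.$$

Moreover, $\mathsf E[f(x)]-f^*\le1601\epsilon_f$ and $\mathsf E[(g(x)-g^*)_+]\le401\epsilon_g$.

*Proof.* Apply Lemmas 4 and 5 conditionally on the past. All their conclusions hold, except with probability at most $2(2J+1)e^{-T}\le e^{-38m}$. On this event, the stage uses at most $(3J+1)T\min\{7m,d\}\le B_m$ calls, so the cap has no effect. Also $\hat f(\tilde x)\le1$.

Compare the point $z$ computed at index $j$ with $x_g^*$. Lemma 4 gives $\hat f(z)+2^{-j}\hat g(z)\le1+2^{-j}\le2$, that is,

$$\hat g(z)\le2^j\big(2-\hat f(z)\big). \tag{7}$$

Throughout the bisection,

$$\hat f(z_+)\le8,\qquad\hat g(z_+)\le2^{j_++1}.$$

Initially this holds because $g(\tilde x)-g^*\le\|c\|_1\le2^{2^J}\epsilon_g$. It is preserved by Lemma 5 and (7).

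At termination, $j_+=j_-+1$. If $j_-=0$, then $\hat f(x)\le8$ and $\hat g(x)\le4$.

Otherwise, Lemma 5 gives $(G_--3)/2\le\hat f(z_-)\le G_-$. By (7), $\hat g(z_-)\le2^{j_-}(7-G_-)/2$. With $\omega=8/G_-\in(0,1)$, convexity gives

$$\hat f(x)\le8+\omega G_-=16,\qquad\hat g(x)\le2^{j_-}\Big(4(1-\omega)+\frac{7\omega}2-4\Big)\le0.$$

This proves the first assertion. On all of $X$, Lemma 2 gives $f-f^*\le\|a\|_1\le e^{4m}\epsilon_f$ and $g-g^*\le\|c\|_1\le e^{4m}\epsilon_g$. The expectation bounds follow. ∎

**Theorem 1 (Almost sure convergence).** Under Assumption 1, $\bar x_N\to x_g^*$ almost surely.

*Proof.* By the Borel–Cantelli lemma, almost surely the first assertion of Proposition 1 holds at all but finitely many stages. Both $\epsilon_f$ and $\epsilon_g$ tend to zero. Every cluster point $x\in X$ of the outputs therefore satisfies $f(x)=f^*$ and $g(x)\le g^*$, so it equals $x_g^*$. Compactness of $X$ finishes the proof. ∎

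## IV. Rate of convergence

### A. Upper bounds

We begin with explicit estimates of $\rho_m$. They apply equally to $c$, after sorting its entries.

**Lemma 6.**

(a) $\rho_m(a)\le\|a\|_1\max\{3\sqrt d/m,\ 2/\sqrt m\}$.

(b) If $h\ge1$ is an integer and $m\ge3bh$, then

$$\rho_m(a)\le3\max\big\{\sqrt b\,R_h(a),\ \sqrt m\,a_1e^{-m/(2bh)}\big\}.$$

(c) Suppose $a_i\le Ai^{-s}$ and $m\ge1$. Then $\rho_m(a)=O(Am^{1/2-s})$ if $s>3/2$, and $\rho_m(a)=O(Am^{2-2s})$ if $1<s<3/2$. The constants depend only on $s$ and $b$.

*Proof.* In each case we check that $\sum_i\varphi_{m,i}(a_i/\epsilon)\le1$ at the proposed value $\epsilon$. Within this proof, write $r_i=(\sqrt m\,a_i/\epsilon)^{2/3}$.

(a) Use $\varphi_{m,i}(u)\le(u/m)^{2/3}+u/\sqrt m$ and Hölder's inequality $(\sum_ia_i^{2/3})^{3/2}\le\sqrt d\,\|a\|_1$. Each of the two resulting sums is at most $1/2$.

(b) We split the indices into three ranges.

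- For $i\le h$, we have $1+r_i\le1+3^{-2/3}e^{m/(3bh)}\le e^{m/(3bh)}$. The bound $\varphi_{m,i}\le(b/m)\ln(1+r_i)$ shows that these indices contribute at most $1/3$.
- For $h<i\le h^2$, use $\varphi_{m,i}\le br_i/m$. The contribution is at most $b(m\epsilon)^{-2/3}\sum_{h<i\le h^2}a_i^{2/3}\le9^{-2/3}<1/3$.
- For $i>h^2$, use $\varphi_{m,i}(u)\le u$. The contribution is at most $1/3$.

(c) For $s>3/2$, the integral $\Gamma=\int_0^\infty\ln(1+t^{-2s/3})\,dt$ is finite. Take $\tau=m/(b\Gamma)$ and $\epsilon=A\sqrt m\,\tau^{-s}$. Then $r_i\le(\tau/i)^{2s/3}$, so $(b/m)\sum_i\ln(1+r_i)\le b\tau\Gamma/m=1$.

For $1<s<3/2$, take $\epsilon=KAm^{2-2s}$. Use $\varphi_{m,i}\le br_i/m$ for $i\le\lceil m^2\rceil$, and $\varphi_{m,i}(u)\le u$ for larger $i$. The two sums are $O(bK^{-2/3})$ and $O(K^{-1})$, so a large constant $K$ suffices. ∎

**Theorem 2 (Main result).** Let Assumption 1 hold. Put

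$$N'=\frac N{9000J_N},\qquad m_N=\max\Big\{\sqrt{N'},\ \frac{N'}d\Big\}.$$

Then RB-RC has the following properties.

(i) $\bar x_N\to x_g^*$ almost surely.

(ii) Whenever $N'\ge1$,

$$\mathsf E[f(\bar x_N)]-f^*\le1601\,\rho_{m_N}(a).$$

(iii) Whenever $N'\ge1$, with $J=J_{\lceil m_N\rceil}$,

$$\mathsf E[(g(\bar x_N)-g^*)_+]\le401\max\big\{\rho_{m_N}(c),\ 2^{-2^J}\|c\|_1\big\}.$$

*Proof.* Part (i) is Theorem 1. If $N'\ge1$, the first stage is complete. Let $m$ be the last completed stage. Successive budgets at least double, and $2m\le N$. Hence

$$N<2B_{2m}\le8960J_N\,m\min\{m,d\},$$

so $m\ge m_N$. Now apply Proposition 1 and the monotonicity of $\rho_m$ and $J_m$. ∎

If $J_k\sim2\log_2\log_2k$, the second term in (iii) decays faster than every power of $N$, at the price of a factor $\log\log N$ in the number of calls. For polynomial inner-level bounds, the factor $J_N$ can be removed.

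**Corollary 1.** The sequence $(J_k)$ can be chosen, from the known constants, so that $\bar x_N\to x_g^*$ almost surely and the following bounds hold for all $N\ge1$.

(a) $\mathsf E[f(\bar x_N)]-f^*=O(\|a\|_1\sqrt{d/N})$, with an absolute constant.

(b) If $a_i\le Ai^{-s}$ for given $A$ and $s>1$ with $s\ne3/2$, then

$$\mathsf E[f(\bar x_N)]-f^*=O\big(AN^{-\gamma(s)}\big),\qquad\gamma(s)=\min\Big\{s-1,\ \frac{2s-1}4\Big\},$$

with a constant depending only on $s$ and $b$.

*Proof.* Take $J_k=1$ for $k<N_0$ and $J_k=\lceil\ln k\rceil$ for $k\ge N_0$. For $N<9000$, use $f-f^*\le\|a\|_1$. For $9000\le N<N_0$, apply Theorem 2 and Lemma 6(a), (c).

Since $R_d(a)=0$, Lemma 6(b) gives $\rho_m(a)\le3\sqrt m\,a_1e^{-m/(2bd)}$ for $m\ge3bd$. Thus the bound in Theorem 2(ii) eventually decays faster than every power of $N$. Choose $N_0$ large enough that it lies below both claimed bounds for all $N\ge N_0$. ∎

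### B. A matching lower bound

As in [12], we use a maximum of random linear functions and control the posterior mean of their sum. Here the coefficients are weighted signs, and we simulate each call by questions about one linear function at a time. The next lemma keeps this simulation short.

**Lemma 7.** Let $Y_1,\dots,Y_k$ be independent, with pairwise disjoint finite supports in a totally ordered set. There is a threshold $\tau$ such that, with probability at least $1/5$, exactly one $Y_j$ is at least $\tau$.

*Proof.* Let $\tau$ be the largest support point with $\sum_j\mathsf P(Y_j\ge\tau)\ge1/2$, and suppose it belongs to the support of $Y_{j_0}$. Put $q_0=\mathsf P(Y_{j_0}\ge\tau)$ and $q=\sum_{j\ne j_0}\mathsf P(Y_j\ge\tau)$. Then $q_0+q\ge1/2$, and maximality of $\tau$ gives $q<1/2$.

Among the indices $j\ne j_0$, none reaches $\tau$ with probability at least $1-q\ge1/2$. Exactly one does with probability at least $q(1-q)\ge q/2$. The required probability is therefore at least

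$$\frac{q_0+(1-q_0)q}2=\frac{1-(1-q_0)(1-q)}2\ge\frac{1-(3/4)^2}2>\frac15.\qquad∎$$

**Theorem 3.** Fix $d$, the dimensions $n_i$, and the constants $D_i,C_{f,i},C_{g,i}$. Let $h\ge2$ be an integer and let $1\le N\le10^{-8}h^2/\ln h$. For every randomized method that makes at most $N$ calls and returns $\hat x\in X$, some instance satisfying Assumption 1 has

$$\mathsf E[f(\hat x)]-f^*\ge R_h(a)/120.$$

*Proof.* Take $X_i=[-D_i/2,D_i/2]\times\{0\}^{n_i-1}$ and $g(x)=\mu\|x\|^2/2$, where $\mu=\min_iC_{g,i}/D_i$. Put $\theta_i=2x_1^{(i)}/D_i\in[-1,1]$ and $f(x)=\Phi(\theta)/2$. Assumption 1 holds whenever $\Phi$ is convex and $|\tilde\nabla_i\Phi|\le a_i$.

We give two finite distributions of $\Phi$. Against every deterministic method, the first forces expected $\Phi$-error at least $\sum_{i>h^2}a_i$. The second forces at least $(30h)^{-1}(\sum_{h<i\le h^2}a_i^{2/3})^{3/2}$. Choosing the larger and averaging over the method's randomness proves the theorem.

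For the first distribution, let $\Phi(\theta)=\sum_ia_i\varsigma_i\theta_i$ with independent uniform signs $\varsigma_i$. Unqueried signs remain unbiased. The expected error is thus at least $\sum_{i>N}a_i\ge\sum_{i>h^2}a_i$.

*Step 1: the second distribution.* We may assume $d>h$. The hypothesis on $N$ implies $h\ge200$. For integers $l\ge0$ with $2^lh<\min\{h^2,d\}$, define

$$I_0=\{1,\dots,h\},\qquad I_l=\{2^{l-1}h+1,\dots,2^lh\}\quad(l\ge1).$$

Put $d_l=|I_l|$, $\alpha_l=a_{2^lh}$ and $S=\sum_ld_l\alpha_l^{2/3}$. Then $d_l\ge h$ and $\sum_ld_l\le h^2$. The interval $(2^lh,2^{l+1}h]$ contains at most $2d_l$ indices, each with $a_i\le\alpha_l$. Hence

$$\sum_{h<i\le h^2}a_i^{2/3}\le2S. \tag{8}$$

Set $k_l=\lceil h^2\alpha_l^{2/3}/(200S)\rceil$. Since $S\ge h\alpha_l^{2/3}$, we have $k_l\le h/100\le d_l/100$. Also $\sum_ld_lk_l\le2h^2$.

Draw independent uniform *rows* $V_{l,j}\in\{-1,1\}^{I_l}$ for $j\le k_l$, and let

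$$\Phi(\theta)=\sum_l\alpha_l\max_{j\le k_l}V_{l,j}^\top\theta_{I_l}.$$

In each group, the oracle uses the maximizing row with the smallest index. Then $|\tilde\nabla_i\Phi|\le a_i$.

*Step 2: the optimal value.* Fix a group, and let $W_i\in\{-1,1\}^{k_l}$, $i\in I_l$, be the columns of its sign matrix. Every vector in the probability simplex of $\mathbb R^{k_l}$ has norm at least $k_l^{-1/2}$. The minimax theorem therefore gives

$$\min_\theta\max_jV_{l,j}^\top\theta_{I_l}\le-k_l^{-1/2}\min_{\|\lambda\|=1}\sum_i|W_i^\top\lambda|.$$

For a unit vector $\lambda$, the variable $W_i^\top\lambda$ has second moment $1$ and fourth moment at most $3$. Hence $\mathsf E|W_i^\top\lambda|\ge1/\sqrt3$. With independent signs $\varsigma_i$, the symmetrization and contraction inequalities [20, Lemmas 26.2 and 26.9] give

$$\mathsf E\sup_{\|\lambda\|=1}\sum_i\big(\mathsf E|W_i^\top\lambda|-|W_i^\top\lambda|\big)\le2\,\mathsf E\Big\|\sum_i\varsigma_iW_i\Big\|\le2\sqrt{d_lk_l}\le\frac{d_l}5.$$

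Since $1/\sqrt3-1/5>1/3$, Hölder's inequality yields

$$\mathsf E\min\Phi\le-\frac13\sum_l\frac{\alpha_ld_l}{\sqrt{k_l}}\le-\frac{S^{3/2}}{3(\sum_ld_lk_l)^{1/2}}\le-\frac{S^{3/2}}{5h}. \tag{9}$$

*Step 3: simulating the oracle.* We answer the calls using yes/no questions, each about a single row. Given any sequence of answers, the consistent sign arrays form a product set. The rows therefore remain conditionally independent.

Calls outside the groups need no questions. For a call at $\theta$ to a coordinate $i\in I_l$, consider the pairs $Y_j=(V_{l,j}^\top\theta_{I_l},-j)$, ordered lexicographically. In one *round*, choose $\tau$ by Lemma 7 for their current conditional laws. Ask successive rows whether $Y_j\ge\tau$, until two say yes or all have answered.

If exactly one row says yes, it is the row selected by the oracle. One more question reveals its $i$-th sign and answers the call. Otherwise, start another round. A failed round strictly shrinks the finite set of consistent arrays, so the process terminates.

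A round has at most $1+k_l+\binom{k_l}2\le h^2$ outcomes, and a call takes at most five rounds in expectation. By the chain rule, the complete transcript $\Pi$ has entropy

$$H(\Pi)\le N(10\ln h+\ln2)\le11N\ln h. \tag{10}$$

*Step 4: posterior means.* Let $M_{l,j}=\mathsf E[V_{l,j}\mid\Pi]$ and $M_l=\sum_jM_{l,j}$. As the questions are answered, the conditional mean of each row is a martingale starting at zero. Each question changes only one of these martingales, so distinct rows have orthogonal martingales. Thus

$$\sum_l\mathsf E\|M_l\|^2=\sum_{l,j}\mathsf E\|M_{l,j}\|^2.$$

Let $V$ be the vector of all signs. For an event $\mathcal A$ of positive probability and $z=\mathsf E[V\mid\mathcal A]$,

$$e^{\|z\|^2}\le\mathsf E[e^{z^\top V}\mid\mathcal A]\le e^{\|z\|^2/2}/\mathsf P(\mathcal A).$$

Hence $\|z\|^2\le2\ln(1/\mathsf P(\mathcal A))$. Applying this to each value of $\Pi$ and using (10) gives $\sum_l\mathsf E\|M_l\|^2\le22N\ln h$.

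The output $\hat\theta$ is determined by $\Pi$. Bound each maximum below by the average of its rows, and apply the Cauchy–Schwarz inequality:

$$\mathsf E\,\Phi(\hat\theta)\ge-\sum_l\frac{\alpha_l\sqrt{d_l}}{k_l}\,\mathsf E\|M_l\|\ge-\Big(\sum_l\frac{\alpha_l^2d_l}{k_l^2}\Big)^{1/2}\sqrt{22N\ln h}.$$

The definition of $k_l$ bounds the first factor by $200S^{3/2}/h^2$. The hypothesis on $N$ then gives $\mathsf E\,\Phi(\hat\theta)\ge-S^{3/2}/(10h)$. By (9), the expected error is at least $S^{3/2}/(10h)$. Together with (8), this is the required bound. ∎

**Corollary 2 (Complexity for every sequence).** Given $\epsilon>0$, let $h$ be the least positive integer with $R_h(a)\le\epsilon$. Put $\Lambda=\max\{3,\ 4\ln(\sqrt h\,a_1/\epsilon)\}$.

(a) RB-RC has expected inner-level error at most $4803\sqrt b\,\epsilon$ whenever $N/J_N\ge9000(bh\Lambda)^2$.

(b) If $h\ge3$, no randomized method guarantees expected error $\epsilon/120$ with $1\le N\le10^{-8}(h-1)^2/\ln(h-1)$ calls.

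*Proof.* For (a), apply Lemma 6(b) at $m=bh\Lambda\le m_N$, using $\sqrt\Lambda\le e^{\Lambda/4}$. This gives $\rho_m(a)\le3\sqrt b\,\epsilon$, and Theorem 2 applies. For (b), use Theorem 3 and $R_{h-1}(a)>\epsilon$. ∎

In particular, take $a_i=i^{-s}$ and $d\ge2h^2$. Then $R_h(a)\ge2^{-s}(h^{1/2-s}+h^{2-2s})$. Choosing $h$ of order $\sqrt{N\ln N}$ gives the lower bound $\Omega((N\ln N)^{-\gamma(s)})$. The exponent in Corollary 1(b) is therefore optimal among bounds that are uniform in $d$.

## V. Application of RB-RC

Let $\beta\in\mathbb R^n$ be a blurred image. Let $\chi_i$ be the singular values of the blurring operator, $e_i$ its orthonormal left singular vectors, and $x_i$ the coefficients of the unknown image in the right singular basis. A robust minimum-norm reconstruction is problem (P) with

$$f(x)=\frac1{\sqrt n}\Big\|\sum_i\chi_ix_ie_i-\beta\Big\|_1,\qquad g(x)=\|x\|^2,\qquad X_i=[-D_i/2,D_i/2].$$

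The Cauchy–Schwarz inequality allows $C_{f,i}=\chi_i$, and we may take $C_{g,i}=D_i$. Thus $b=1$, $a_i=\chi_iD_i$ and $c_i=D_i^2$.

Suppose $\chi_i\le i^{-3/2}$ and $D_i\le i^{-1}$. Corollary 1 gives almost sure convergence with inner-level error $O(1/N)$, uniformly in the resolution $n$. The rate from [1] is $O(N^{-(1/2-\delta)})$. With $J_k\sim2\log_2\log_2k$, Theorem 2 gives inner-level error $O(\log\log N/N)$ and outer-level error $O((\log\log N/N)^{3/4})$ simultaneously.

If $a_i$ decays exponentially, apply Lemma 6(b) with $h$ of order $\sqrt m$. The inner-level error is then $\exp(-\Omega((N/J_N)^{1/4}))$, again uniformly in $n$.

## VI. Conclusion

For blocks of bounded dimension, the quantities $R_h(a)$ determine the inner-level oracle complexity of (P), up to logarithmic factors and a constant change in accuracy. RB-RC attains this complexity while converging almost surely to the bilevel solution. Its rate is polynomially faster than $N^{-1/2}$ when $a_i\le i^{-s}$ for some $s>3/2$.

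We have not determined the optimal dependence on large block dimensions, or the optimal outer-level rate for a prescribed strong convexity modulus. Attaining these rates with iterations as cheap as those of [1] also remains open.
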